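\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{\LARGE An elementary convergence proof for a continuous-time\\
violation-free multi-agent optimization algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Tan,
Liu, Johansson and Dimarogonas for violation-free distributed
optimization with coupled linear constraints. Existing analyses first
show that the cost decreases along trajectories, using set-valued Lie
derivatives or maximal monotone operators. This step can be omitted. We
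compare the trajectory with the cheapest point of its own closure, and
the inequality defining a Lagrange multiplier shows that this point is
the limit and is optimal. The auxiliary variables thus converge to a
single optimal point, whereas the original theorem asserts convergence
to a set. The proof also covers sparse coupling constraints. Two examples
delimit the sense in which the primal variables can be said to converge.
\end{abstract}

\section{Introduction}

Many networked systems, from power grids to robot teams, lead to
\emph{constraint-coupled} optimization problems. Each agent has its own
decision variable and cost, while the constraints are shared. Distributed
methods based on duality or relaxation \cite{falsone,notarnicola}
generally satisfy the shared constraints only in the limit. When
intermediate solutions are applied to a physical system, one needs a
\emph{violation-free} method, which satisfies them at every instant.

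One way to obtain this property is to divide each constraint among the
agents by means of auxiliary variables \cite{tan21,mestres,liu}. In
\cite{tan24}, Tan, Liu, Johansson and Dimarogonas drive these variables
by the disagreement between neighboring Lagrange multipliers. Their main
theorem \cite[Theorem~1]{tan24} states that, for convex and possibly
nonsmooth costs, the resulting trajectory is unique, violation-free and
asymptotically optimal. Later works adapt the scheme to rapidly varying
parameters \cite{yong} and to local problems that may become infeasible
\cite{li}.

The proof in \cite{tan24} embeds the update law in a differential
inclusion and takes uniqueness from \cite{cortes}. It then estimates a
set-valued lower Lie derivative, invokes a nonsmooth monotonicity theorem
to show that the cost decreases, and argues by contradiction to reach a
conclusion along a subsequence of times. The shortest related analysis
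that we know is that of Li, De Carli and Dimarogonas
\cite[Theorems~1 and~2(i)]{li}, written for a barrier variant of the
algorithm. It follows the classical route to Bruck's theorem on
subgradient flows \cite{bruck}. Uniqueness and descent of the cost are
imported from the theory of maximal monotone operators (see
\cite{brezis}). The optimality gap is shown to be integrable, and hence,
by descent, to vanish. An optimal accumulation point is then extracted
and shown to be the limit. Both proofs therefore rest on a descent
theorem for nonsmooth flows.

In this note we prove \cite[Theorem~1]{tan24} without such a theorem. The
trajectory never moves away from a point that is at least as cheap as its
current position. The cheapest point of its closure has this property at
all times, so it must be the limit. The contributions are the following.
\begin{enumerate}
\item The theorem is proved by differentiating squared Euclidean
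distances only. No subdifferential calculus, chain rule for the cost or
result on differential inclusions is used, and no result of \cite{tan24}
is assumed.
\item The auxiliary variables are shown to converge to one optimal point,
although the optimal set is unbounded. Descent and an $O(1/t)$ rate
follow as a corollary.
\item The passage from the auxiliary to the primal variables is proved in
full, including the case of nonunique local solutions.
\end{enumerate}

The ingredients are classical. The inequality we use is the evolution
variational inequality of gradient flow theory \cite{muratori}. Deducing
convergence from a monotone distance is the argument of Fej\'er and Opial
\cite{opial}, and tracking the best point in the absence of descent is
standard for discrete subgradient methods \cite{shor}. Point convergence
of convex subgradient flows is due to Bruck \cite{bruck}. The
simplification offered here lies in the choice of comparison point.

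Section~\ref{sec:setup} states the problem, and Section~\ref{sec:equiv}
derives the two properties of the decomposition that we need. The theorem
is proved in Section~\ref{sec:main} and carried over to sparse
constraints in Section~\ref{sec:sparse}. Section~\ref{sec:examples}
contains the examples.

\section{Preliminaries and problem setup}\label{sec:setup}

\textit{Notations:} The norm $\|\cdot\|$ is Euclidean, and inequalities
between vectors hold entry by entry. Given one vector $v_i$ per agent, we
write $v=[v_1;\dots;v_N]$ for their stack.

Besides the range of a graph Laplacian, we use two textbook facts.
\begin{itemize}
\item[(F1)] A convex function $\R^n\to\R$ is continuous
\cite[Corollary~10.1.1]{rockafellar}.
\item[(F2)] Let $h:\R^n\to\R$ be convex. If
$p=\inf\{h(x):Bx+e\le0\}$ is finite and some $x$ is strictly feasible,
then there is a \emph{Lagrange multiplier}, that is, a vector $c\ge0$
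with $p\le h(x)+c^\top(Bx+e)$ for all $x\in\R^n$
\cite[Theorem~28.2]{rockafellar}.
\end{itemize}

\subsection{Problem setup}

The agents $i\in\cI=\{1,\dots,N\}$ are to solve
\begin{equation}\label{eq:central}
\begin{aligned}
&\min_x\ f(x):=\sum_{i\in\cI}f_i(x_i)\\
&\text{s.t.}\ \ \sum_{i\in\cI}(A_i^\top x_i+b_i)\le0,
\end{aligned}
\end{equation}
where $x_i\in\R^{d_i}$, $A_i\in\R^{d_i\times M}$ and $b_i\in\R^M$. They
are the nodes of a connected undirected graph with neighbor sets $N_i$
and Laplacian $L$. Agent $i$ holds an auxiliary variable $y_i\in\R^M$ and
solves the local problem
\begin{equation}\label{eq:local}
\begin{aligned}
&\min_{x_i}\ f_i(x_i)\\
&\text{s.t.}\ \ A_i^\top x_i+\sum_{j\in N_i}(y_i-y_j)+b_i\le0.
\end{aligned}
\end{equation}
The assumptions are those of \cite{tan24}.

\begin{assumption}\label{as:convex}
Every $f_i:\R^{d_i}\to\R$ is convex.
\end{assumption}
\begin{assumption}\label{as:finite}
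Problem \eqref{eq:central} has a finite optimal value $f^\star$.
\end{assumption}
\begin{assumption}\label{as:slater}
Problem \eqref{eq:local} has a strictly feasible point for every
$i\in\cI$ and $y\in\R^{NM}$.
\end{assumption}

Let $X^\star$ be the solution set of \eqref{eq:central}, and let $X(y)$
be the set of stacked solutions of \eqref{eq:local}. These sets are
understood to be nonempty. This convention is implicit in \cite{tan24},
where the algorithm computes a point of $X(y)$ for arbitrary $y$ and the
theorem asserts convergence to a point of $X^\star$. The case
$X^\star=\emptyset$ is treated in Corollary~\ref{cor:rate} and
Section~\ref{sec:unattained}.

\section{Equivalent problem and sensitivity analysis}\label{sec:equiv}

The two propositions of this section correspond to
\cite[Propositions~1--3]{tan24}; see also \cite{tan21,mestres} and
\cite[Section~5.6]{boyd}. We prove them directly.

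Put $A=\operatorname{blkdiag}(A_1,\dots,A_N)$ and $\cL=L\otimes I_M$.
Since the graph is undirected and connected,
\begin{equation}\label{eq:L}
\cL=\cL^\top,\qquad
\operatorname{Range}(\cL)=\Big\{v:\sum_{i\in\cI}v_i=0\Big\}.
\end{equation}
Stacking the local problems and letting $y$ vary gives
\begin{equation}\label{eq:equiv}
\min_{x,y}\ f(x)\quad\text{s.t.}\quad A^\top x+\cL y+b\le0.
\end{equation}

\begin{proposition}[Equivalence]\label{prop:equiv}
A vector $x$ is feasible for \eqref{eq:central} if and only if $(x,y)$ is
feasible for \eqref{eq:equiv} for some $y$.
\end{proposition}
\begin{proof}
By \eqref{eq:L}, adding the $N$ blocks of the constraint in
\eqref{eq:equiv} gives the constraint in \eqref{eq:central}. Conversely,
suppose that the vectors $r_i=A_i^\top x_i+b_i$ have average
$\bar r\le0$. The vectors $\bar r-r_i$ sum to zero, so they are the blocks
of $\cL y$ for some $y$. Every block of $A^\top x+\cL y+b$ then equals
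$\bar r$.
\end{proof}

Let $\phi(y)$ be the sum of the optimal values of the local problems:
\[
\phi(y)=\inf_x\{f(x):A^\top x+\cL y+b\le0\}.
\]
Proposition~\ref{prop:equiv} gives $\inf\phi=f^\star$. The optimal $y$ of
\eqref{eq:equiv} are those with $\phi(y)=f^\star$, and they satisfy
$X(y)\subseteq X^\star$. One such $y$ is obtained by applying
Proposition~\ref{prop:equiv} to a point of $X^\star$.

\begin{proposition}[Sensitivity]\label{prop:sens}
Under Assumptions~\ref{as:convex}--\ref{as:slater}, $\phi$ is finite and
continuous, and the local problems have Lagrange multipliers $c_i$ at
every $y$. Any stack $c$ of such multipliers satisfies
\begin{equation}\label{eq:sens}
(\cL c)^\top(z-y)\le\phi(z)-\phi(y)\quad\text{for all }z\in\R^{NM}.
\end{equation}
\end{proposition}
\begin{proof}
The local problems are feasible and their values sum to at least
$f^\star$. Each value is therefore finite, and (F2) provides multipliers.
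Add the inequalities that define them. For every $x$ with
$A^\top x+\cL z+b\le0$, we obtain from $c\ge0$ that
\begin{align*}
\phi(y)&\le f(x)+c^\top(A^\top x+\cL y+b)\\
&\le f(x)+c^\top\cL(y-z).
\end{align*}
Taking the infimum over these $x$ gives \eqref{eq:sens}. As
\eqref{eq:sens} is an equality at $z=y$, the function $\phi$ is a
pointwise maximum of affine functions. It is thus convex, and continuous
by (F1).
\end{proof}

\section{Convergence of the algorithm}\label{sec:main}

The algorithm of \cite{tan24} uses a gain $k_0>0$ and the update law
$\dot y_i=-k_0\sum_{j\in N_i}(c_i-c_j)$, that is,
\begin{equation}\label{eq:law}
\dot y=-k_0\cL c.
\end{equation}
A \emph{Carath\'eodory solution} is a locally absolutely continuous
function $y:[0,\infty)\to\R^{NM}$ such that, for almost all $t$,
\eqref{eq:law} holds with some stack $c$ of local multipliers at $y(t)$.
This allows any rule for selecting multipliers. As in \cite{tan24}, the
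existence of a solution is a hypothesis of the theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:convex}--\ref{as:slater} are satisfied.
Let $y(t)$ be a Carath\'eodory solution of \eqref{eq:law}, and let
$x(t)\in X(y(t))$ be chosen arbitrarily. Then
\begin{enumerate}
\item $y(t)$ is the only solution starting at $y(0)$, and it converges to
a point $\bar y$ that is optimal for \eqref{eq:equiv};
\item $f(x(t))\to f^\star$, and every accumulation point of $x(t)$ as
$t\to\infty$ lies in $X(\bar y)\subseteq X^\star$. If $X(\bar y)$ is
bounded, then $\operatorname{dist}(x(t),X(\bar y))\to0$. In particular,
if the local solutions at $\bar y$ are unique, then $x(t)$ converges to
one of the optimal solutions of \eqref{eq:central};
\item $x(t)$ satisfies the coupling constraints in \eqref{eq:central} for
every $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:sens} and \eqref{eq:law}, for almost all $t$ and all $z$,
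\begin{equation}\label{eq:pre}
\dot y(t)^\top(y(t)-z)\le k_0\big(\phi(z)-\phi(y(t))\big).
\end{equation}
If $\tilde y(t)$ is another solution, take $z=\tilde y(t)$ and add the
same inequality with the two solutions exchanged. This gives
$\frac{d}{dt}\|y(t)-\tilde y(t)\|^2\le0$, and uniqueness follows.

For a fixed $z$, \eqref{eq:pre} reads
\begin{equation}\label{eq:key}
\frac{d}{dt}\|y(t)-z\|^2\le2k_0\big(\phi(z)-\phi(y(t))\big).
\end{equation}
Let $y^\star$ be optimal. For $z=y^\star$ the right-hand side is
nonpositive, so the closure $K$ of $\{y(t):t\ge0\}$ is compact. Choose
\[
\bar y\in\operatorname*{arg\,min}_{z\in K}\phi(z).
\]
For $z=\bar y$ the right-hand side is again nonpositive. Hence
$\|y(t)-\bar y\|$ is nonincreasing, and its infimum is zero because
$\bar y\in K$. Thus $y(t)\to\bar y$. Since $\phi\ge\phi(\bar y)$ on $K$,
integrating \eqref{eq:key} with $z=y^\star$ gives
\[
2k_0t\big(\phi(\bar y)-f^\star\big)\le\|y(0)-y^\star\|^2
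\quad\text{for all }t\ge0.
\]
So $\phi(\bar y)=f^\star$, which completes Point~1).

For Point~2), continuity gives $f(x(t))=\phi(y(t))\to f^\star$. Let $g(x)$
be the maximum of $f(x)-f^\star$ and the entries of
$A^\top x+\cL\bar y+b$. Then $g$ is convex and continuous,
$X(\bar y)=\{x:g(x)\le0\}$, and
\begin{equation}\label{eq:g}
g(x(t))\le\max\big\{f(x(t))-f^\star,\ \|\cL(\bar y-y(t))\|\big\}\to0.
\end{equation}
All accumulation points therefore lie in $X(\bar y)$. If $X(\bar y)$ is
bounded, enclose it in an open ball $B$ and let $\delta>0$ be the minimum
of $g$ on the boundary of $B$. A segment from a point of $X(\bar y)$ to a
point $x\notin B$ meets this boundary, so $g(x)\ge\delta$ by convexity.
By \eqref{eq:g}, $x(t)\in B$ for large $t$. Being eventually bounded,
$x(t)$ approaches the set of its accumulation points, and Point~2)
follows.

Point~3) holds by Proposition~\ref{prop:equiv}, since $(x(t),y(t))$ is
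feasible for \eqref{eq:equiv}.
\end{proof}

\begin{remark}[Relation to the original statement]
Point~1) strengthens the first claim of \cite[Theorem~1]{tan24}, which
concerns convergence to the optimal set; compare \cite[Remark~2]{tan24}.
Point~3) is the third claim. The second claim is that ``the solution'' of
the local problem converges to one of the optimal solutions. When the
local solution is unique, as this wording presumes, Point~2) proves
exactly that, and $X^\star$ need not be a singleton or even bounded.
Without uniqueness, the claim has to be read as asymptotic optimality in
the sense of Point~2). Indeed, a solver may then alternate between
optimal solutions forever. Moreover, when $X(\bar y)$ is unbounded,
\emph{every} choice of local solutions may stay away from $X^\star$, as
Section~\ref{sec:unbounded} shows.
\end{remark}

The proof did not need the cost to decrease. This property follows from
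the same choice of comparison point, made on a finite time interval.

\begin{corollary}[Descent and rate]\label{cor:rate}
Under Assumptions~\ref{as:convex}--\ref{as:slater}, $\phi(y(t))$ is
nonincreasing along every Carath\'eodory solution of \eqref{eq:law}, and
\[
\phi(y(T))\le\phi(z)+\frac{\|y(0)-z\|^2}{2k_0T}
\]
for all $z$ and all $T>0$. In particular $\phi(y(T))\to f^\star$, even if
$X^\star=\emptyset$.
\end{corollary}
\begin{proof}
Neither Proposition~\ref{prop:sens} nor \eqref{eq:key} uses attainment of
a minimum. Let $s$ minimize $\phi(y(\cdot))$ on $[0,T]$. By
\eqref{eq:key}, $\|y(t)-y(s)\|$ is nonincreasing on $[0,T]$. It vanishes
at $t=s$, so $y(T)=y(s)$. Hence $\phi(y(T))\le\phi(y(t))$ for all
$t\le T$. Inserting this in \eqref{eq:key} and integrating over $[0,T]$
gives the bound. The last claim follows from $\inf\phi=f^\star$.
\end{proof}

For general convex subgradient flows, these two properties are known
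\cite{brezis,guler,muratori}.

\begin{remark}[Scope]
We do not treat \cite[Theorem~3]{tan24}, which concerns a different,
sign-based update law for time-varying quadratic programs. We also note
that the operator theory used in \cite{li} provides the existence of a
solution, which is not a conclusion of \cite[Theorem~1]{tan24}.
\end{remark}

\section{A sparse case}\label{sec:sparse}

Let $\cI_m$ be the set of agents involved in the $m$-th constraint, that
is, those for which the $m$-th row of $[A_i^\top,b_i]$ is nonzero. In the
sparse algorithm of \cite{tan24}, only these agents keep the $m$-th local
constraint and update the $m$-th entry of $y_i$. In that constraint and
that update, the sums run over $N_i\cap\cI_m$. The following corollary
recovers \cite[Theorem~2]{tan24}.

\begin{corollary}
Suppose that Assumptions~\ref{as:convex} and~\ref{as:finite} are
satisfied, that the sparse local problems satisfy
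Assumption~\ref{as:slater}, and that each $\cI_m$ induces a connected
subgraph. Then the conclusions of Theorem~\ref{thm:main} hold for every
Carath\'eodory solution of the sparse update law.
\end{corollary}
\begin{proof}
Delete the coordinates $(i,m)$ with $i\notin\cI_m$. The corresponding
entries of $y$ are constant and appear in no constraint. What remains has
the form \eqref{eq:equiv}, \eqref{eq:law}, where $\cL$ is, up to the order
of coordinates, the direct sum of the Laplacians of the induced
subgraphs. This matrix is symmetric, and its range consists of the
vectors whose entries sum to zero for each $m$. Hence
Proposition~\ref{prop:equiv} holds, with the $m$-th entry of $\bar r$
averaged over $\cI_m$. The remaining arguments use only the symmetry of
$\cL$.
\end{proof}

\section{Examples}\label{sec:examples}

The examples below are not needed for the proof. They show that neither
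the convention $X^\star\ne\emptyset$ nor the boundedness condition in
Point~2) can be dropped. Both have two adjacent agents, $M=1$ and $b=0$,
and both satisfy Assumptions~\ref{as:convex}--\ref{as:slater}.

\subsection{An unattained optimal value}\label{sec:unattained}

Take scalar variables, the costs $f_1(x_1)=e^{-x_1}-x_1$ and
$f_2(x_2)=-x_2$, and the constraint $x_1+x_2\le0$. Both costs are strictly
decreasing, so the local problems have unique solutions. The total cost
$e^{-x_1}-(x_1+x_2)$ is positive on the feasible set and has infimum
zero. There is thus no optimal $x$ or $y$ to converge to, and only the
convergence of the cost in Corollary~\ref{cor:rate} remains.

\subsection{Unbounded sets of local solutions}\label{sec:unbounded}

Let $x_i=(u_i,v_i,w_i)\in\R^3$, with the constraint $u_1+u_2\le0$ and the
convex costs $f_i(x_i)=F(x_i)-u_i$, where
\begin{align*}
F(u,v,w)&=\max\{q(u,w),\,h(v,w)\},\\
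q(u,w)&=\sqrt{u^2+w^2}+|w-1|-1,\\
h(v,w)&=\sqrt{v^2+w^2}-v.
\end{align*}
Since $F\ge h\ge0$ and $F(0,0,0)=0$, the optimal value is $f^\star=0$ and
is attained. Every optimal solution has $h(v_i,w_i)=0$, and hence
$w_1=w_2=0$.

Put $\rho(u)=\sqrt{1+u^2}-1$. The triangle inequality for
$(u,1)=(u,w)+(0,1-w)$ gives $q(u,w)\ge\rho(u)$. For $u\ne0$, equality
holds exactly when $w=1$. In that case we also have $\rho(u)>0$, while
$h(v,1)\to0$ as $v\to\infty$. It follows that
$\min_{v,w}F(u,v,w)=\rho(u)$ is attained for every $u$, and that for
$u\ne0$ all minimizers have $w=1$.

With $s=y_2-y_1$, the local constraints are $u_1\le s$ and $u_2\le-s$.
As $\rho(u)-u$ is strictly decreasing, the local solutions have $u_1=s$
and $u_2=-s$, with multipliers $c_1=1-\rho'(s)$ and $c_2=1+\rho'(s)$. The
law \eqref{eq:law} is then globally Lipschitz and gives
\[
\dot s=-\frac{4k_0s}{\sqrt{1+s^2}}.
\]
If $s(0)\ne0$, then $s(t)\ne0$ for all $t$. Every choice of local
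solutions therefore has $w_1(t)=w_2(t)=1$, so
\[
\operatorname{dist}(x(t),X^\star)\ge\sqrt2\quad\text{for all }t\ge0,
\]
although $y(t)$ converges and $f(x(t))\to f^\star$.

\section{Conclusion}

We have proved the convergence theorem of \cite{tan24} by comparing the
trajectory with the cheapest point of its closure. This choice removes
the need for a descent theorem and reduces the analysis to one inequality
obtained from the local Lagrange multipliers. The same inequality gives
uniqueness, convergence of the auxiliary variables to a single optimal
point and a rate for the cost, for dense and sparse constraints alike.

\end{document}
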